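\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{assumption}{section}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pf}[1]{\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
{\large \textbf{Calibrating the Log-Normal Chain-Ladder to Any Order}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent \textsc{Summary}
Kuang and Nielsen showed that a $\mathsf t$ distribution forecast of the reserve has correct coverage in the limit where the log-scale standard deviation $\omega$ vanishes, for a fixed triangle and fixed means. For every integer $r\ge1$ we construct a distribution forecast whose coverage error in the log-normal chain-ladder is at most $C_r\omega^r$. The constant depends on $r$ alone: it is the same for all triangle dimensions $k\ge3$, all means, all sums of future payments and all quantiles. The worst-case error of the $\mathsf t$ forecast is shown to be of exact order $\min(1,\omega\sqrt{\log k})$. For arbitrary independent non-negative payments our bound acquires one further term, linear in the distance to log-normality, which gives a rate in the generalized log-normal model. We also give upper forecast limits with guaranteed coverage for every $\omega$.

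\section{Introduction}

A general insurer needs a high quantile of its outstanding payments as well as a best estimate. The quantile is computed from a run-off triangle, so it is itself random. A forecast quantile at level $\tau$ is calibrated if the payments fall below it with probability $\tau$. In the log-normal chain-ladder, classical regression theory gives a calibrated forecast of any single payment. The reserve, however, is a sum of log-normal variables whose relative sizes are unknown, and the classical argument does not extend to it.

Kuang and Nielsen (2018) gave an asymptotic solution, building on Harnau and Nielsen (2018). They held the triangle and the mean parameters fixed, let the log-scale standard deviation $\omega$ tend to zero, and showed that the studentized forecast error has a $\mathsf t$ limit. This holds in a class of infinitely divisible distributions, the generalized log-normal model. The theorem has no rate, and it is silent about the dimension $k$ of the triangle. Both matter in practice. Their application has $k=20$ and an estimated $\omega$ of $0.41$, and their simulations show a skewness that the $\mathsf t$ distribution misses.

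Later work on reserving has taken other directions. Harnau (2018) tests the log-normal model against the over-dispersed Poisson model. Engler and Lindskog (2024) develop a first-order theory for Mack's estimator with large exposures. Van Oirbeek (2026) finds by simulation that coverage depends strongly on the treatment of estimation error. We know of no bound on the coverage error of a log-normal reserve forecast.

There is also a general literature on improving coverage, reviewed by Tian, Nordman and Meeker (2022). It includes the analytic corrections of Cox (1975) and Barndorff-Nielsen and Cox (1996) and the bootstrap calibration of Beran (1990). Martin and Lingham (2016) treat the mean of future log-normal observations from a single population. The higher-order results in this literature concern a fixed number of parameters and a growing sample. A triangle fits neither condition. For fixed $k$ the relative error in the estimate of $\omega$ does not vanish. For growing $k$ the number of parameters grows, and the last accident year is always represented by one observation.

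We construct forecasts with coverage error at most $C_r\omega^r$, for any $r$, with a constant that is free of $k$ and of the means. Coverage errors are removed one order at a time, as in the series of Welch (1947). Two facts make this possible here. First, in polar coordinates for the forecast error and the residual standard deviation, the equation for each correction has a polynomial solution, even with one degree of freedom. Land (1971) used such coordinates for the log-normal mean. Secondly, once the retransformation bias is removed, all terms of the expansion are sums over graphs, which can be bounded through the spectrum of the triangular design. Corrections for that bias are familiar from Verrall (1991) and Doray (1996). Dimension-free bias reduction for point estimators is studied by Koltchinskii and Zhilova (2021).

The model and the $\mathsf t$ forecast are recalled in \S\ref{s:review}. The results are in \S\ref{s:main}, where Theorem \ref{t:main} is the main one. A numerical example follows in \S\ref{s:emp}, and \S\ref{s:conclusion} lists limitations. The Appendix contains the proofs.

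\section{Review of the log-normal chain-ladder forecast}
\label{s:review}

\subsection{Data and model}

A cell $a=(i,j)$ consists of an accident year $i$ and a development year $j$, with $1\le i,j\le k$ and $k\ge3$. Payments $Y_a$ are observed on the upper triangle $\mathcal I$, where $i+j\le k+1$. It has $n=k(k+1)/2$ cells. The other cells form the lower triangle $\mathcal J$. We forecast $Y_\A=\sum_{a\in\A}Y_a$ for a non-empty set $\A\subset\mathcal J$.

\begin{assumption}\label{as:LN}
\textbf{Log-normal model}. The variables $\log Y_a$, $a\in\mathcal I\cup\A$, are independent $\mathsf N(\mu_a,\omega^2)$, where $\mu_a=X_a'\xi$, $\xi\in\mathbb R^p$ and $\omega>0$.
\end{assumption}

The design vectors $X_a$ are known. Throughout, the matrix $X$ with rows $X_a'$, $a\in\mathcal I$, has rank $p$, and $\nu=n-p\ge1$. The \emph{chain-ladder design} is any identified parametrisation of $\mu_{ij}=\alpha_i+\beta_j$. It has $p=2k-1$ and $\nu=(k-1)(k-2)/2$.

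\subsection{Statistical analysis}

Regression of the log payments on $X$ gives the least squares estimator $\hat\xi$ and the unbiased variance estimator $s^2$. Let $\mu$ and $\hat\mu$ be the vectors with entries $X_a'\xi$ and $X_a'\hat\xi$ for $a\in\A$. For $a,b\in\A$ define
\begin{equation}
H_{ab}=X_a'(X'X)^{-1}X_b,\quad V=I+H,\quad
\varsigma^2=\sum_{a,b}V_{ab}e^{\mu_a+\mu_b},\quad g_a=e^{\mu_a}/\varsigma .
\end{equation}
Sums over cells run over $\A$. To first order, $\omega^2\varsigma^2$ is the sum of the process and estimation variances. Note that $g'Vg=1$, so the Euclidean norm $|g|$ is at most one. We write $\hat\varsigma$ and $\hat g$ for the values at $\hat\mu$.

\subsection{The $\mathsf t$ forecast}

We describe a distribution forecast by its quantile function $Q$, which is computed from the upper triangle. Its coverage error is
\begin{equation}
\err(Q)=\sup_{0<\tau<1}|\Pb\{Y_\A\le Q(\tau)\}-\tau| .
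\end{equation}
From now on $t$ is the $\tau$ quantile of the $\mathsf t_\nu$ distribution. The $\mathsf t$ forecast is
\begin{equation}
Q_0(\tau)=\tilde Y_\A+\hat\varsigma st,\qquad \tilde Y_\A=\sum_a\exp(\hat\mu_a+s^2/2).
\end{equation}
In the generalized log-normal model the $Y_a$ are independent, non-negative and infinitely divisible with $\E Y_a=\exp(\mu_a+\omega^2/2)$. The design and $\xi$ are fixed, and $\omega\to0$ in such a way that
\begin{equation}\label{delta0}
\delta_0=\max_{a\in\mathcal I\cup\A}\Big\{|\mathsf{skew}(Y_a)|+\Big|\frac{\mathsf{Var}(Y_a)}{\omega^2(\E Y_a)^2}-1\Big|\Big\}
\end{equation}
vanishes. Theorem 3.8 of Kuang and Nielsen (2018) amounts to $\err(Q_0)\to0$ in this model.

\section{Calibrated distribution forecasts}
\label{s:main}

\subsection{Assumptions and first properties}

The design enters our main bound through a single number $\Gamma$.

\begin{assumption}\label{as:design}
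\textbf{Design}. For all $a,b\in\A$ and all non-negative vectors $g$ with $g'Vg=1$,
\[
(i)\ |V_{ab}|\le\Gamma;\quad (ii)\ \sum_b|V_{ab}|g_b\le\Gamma;\quad
(iii)\ \sum_{a,b}|V_{ab}|g_ag_b\le\Gamma;\quad (iv)\ |\A|\le\Gamma\nu .
\]
\end{assumption}

Every design satisfies this with $\Gamma=|\A|\max|V_{ab}|$, so no linear predictor is excluded. For the chain-ladder one value of $\Gamma$ serves all triangles. The next theorem shows this and also bounds $\vartheta(\mu)=\sum_ag_aH_{aa}$. To first order, the bias of $\tilde Y_\A$ is $\omega\vartheta(\mu)/2$ forecast standard errors. Let $\ell_k=1+1/2+\dots+1/k$.

\begin{theorem}\label{t:design}
The chain-ladder design satisfies Assumption \ref{as:design} with $\Gamma=7$ for all $k\ge3$ and all $\A$. Moreover, $\vartheta(\mu)\le4\ell_k^{1/2}$ for all $\mu\in\mathbb R^\A$. If $\A=\mathcal J$ and $\mu$ is constant, then $\vartheta(\mu)\ge\ell_k^{1/2}/5$.
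\end{theorem}

The standardized bias can therefore grow with the triangle. It determines the worst-case error of the $\mathsf t$ forecast.

\begin{theorem}\label{t:old}
Suppose Assumption \ref{as:LN} holds with the chain-ladder design. There are absolute constants $c,C>0$ such that, for all $k\ge3$ and $\omega>0$,
\[
c\min(1,\omega\sqrt{\log k})\le\sup_{\xi,\A}\err(Q_0)\le C\min(1,\omega\sqrt{\log k}).
\]
\end{theorem}

Thus the $\mathsf t$ forecast is asymptotically calibrated, uniformly in $\xi$ and $\A$, if and only if $\omega^2\log k\to0$.

\subsection{Distribution forecasting}

We start from the bias-corrected point forecast, and from a radial and an angular version of $t$:
\[
\check Y_\A=\sum_a\exp\{\hat\mu_a+s^2(1-H_{aa})/2\},\qquad
\kappa_t=\Big(\frac{\nu+t^2}{\nu+1}\Big)^{1/2},\qquad u_t=\frac t{\kappa_t}.
\]
Given functions $\pi_1,\dots,\pi_{r-1}$, put
\begin{equation}\label{qcirc}
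q^\circ(t)=st+\sum_{j=1}^{r-1}(s\kappa_t)^{j+1}\pi_j(u_t,\hat\mu).
\end{equation}
This need not increase far out in the tails. We therefore let
\[
q(t)=st/2+\max_{0\le z\le t}\{q^\circ(z)-sz/2\}\qquad\text{for }t\ge0,
\]
and use the minimum over $t\le z\le0$ for $t<0$. The function $q$ is continuous, has slope at least $s/2$, and equals $q^\circ$ on any interval containing zero on which $q^\circ$ has slope at least $s/2$. The forecast of order $r$ is
\begin{equation}\label{Qr}
Q_r(\tau)=\check Y_\A+\hat\varsigma\,q(t).
\end{equation}

It remains to choose the $\pi_j$. Let
\[
\psi_t=(2\pi)^{-1/2}(1+t^2/\nu)^{-\nu/2},\qquad
\lambda_j=\E\big[\{\chi^2_\nu/(\nu+1)\}^{(j+1)/2}\big].
\]
Starting from $Q_1(\tau)=\check Y_\A+\hat\varsigma st$, define recursively
\begin{equation}\label{recursion}
\pi_j(u_t,\mu)=-\lim_{\omega\to0}\frac{\Pb\{Y_\A\le Q_j(\tau)\}-\tau}{\omega^j\psi_t\lambda_j},
\end{equation}
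where the probability is that of the log-normal model with parameters $\mu,\omega$. The proof evaluates each limit by finitely many normal and $\chi^2$ moments.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{as:LN}, \ref{as:design} hold. Each limit (\ref{recursion}) exists and is a polynomial in $u_t$ and $g$. As a polynomial in $u_t$, its degree and coefficients are bounded in terms of $j$ and $\Gamma$. For every $r\ge1$ there is a constant $C_r$, depending only on $r$ and $\Gamma$, such that
\[
\err(Q_r)\le C_r\omega^r\qquad\text{for all }\omega>0\text{ and all }\xi .
\]
In particular, for the chain-ladder design the same $C_r$ applies to all $k\ge3$ and all $\A\subset\mathcal J$. For $r=2$,
\begin{equation}\label{second}
q^\circ(t)=st+\frac{s^2}2\Big\{\Big(\hat c_3+\frac{\hat c_2-\hat c_1}\nu\Big)t^2-\hat c_1\Big\},
\end{equation}
where, with $h=Hg$, the $\hat c_i$ are the values at $\hat\mu$ of
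\[
c_1=\sum_ag_a(g_a^2-h_a^2),\quad c_2=\sum_ag_a(1-H_{aa}),\quad c_3=\sum_ag_a(g_a+h_a)^2 .
\]
\end{theorem}

The accuracy does not come from widening the forecast. For a given design and level, $Q_r$ and $Q_0$ differ by $\hat\varsigma\,\Oh(s^2)$ as $s\to0$, whereas the standard error is $\hat\varsigma s$.

\subsection{The generalized log-normal model}

We now drop log-normality. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\[
\delta=\max_{a\in\mathcal I\cup\A}\ \sup_{y>0}\Big|\Pb(Y_a\le y)-\Phi\Big(\frac{\log y-X_a'\xi}\omega\Big)\Big| .
\]
If an observed payment is zero, we set the forecast to zero.

\begin{theorem}\label{t:general}
Suppose Assumption \ref{as:design} holds and the $Y_a$, $a\in\mathcal I\cup\A$, are independent and non-negative. Then, for all $r\ge1$, $\xi$ and $\omega>0$,
\[
\err(Q_r)\le C_r\omega^r+C_r'\delta ,
\]
where $C_r'$ depends only on $r$, the design and $\A$. In the generalized log-normal model, $\delta\le C(\omega+\delta_0)$ for an absolute constant $C$.
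\end{theorem}

Since $Q_r$ and $Q_0$ agree to first order, this recovers the theorem of Kuang and Nielsen. The first bound needs neither infinite divisibility nor moments. Its linear dependence on $\delta$ cannot be improved by any forecast with finite quantiles. Indeed, take log-normal payments and replace one future payment, with probability $\delta$, by a large number. As that number grows, the coverage at any given level has a limit of at most $1-\delta$.

\subsection{Guaranteed coverage}

For solvency purposes one may want a limit that never undercovers, however large $\omega$ is. A small margin added to (\ref{Qr}) achieves this and retains any order of accuracy, but it involves a constant that we do not evaluate. We therefore also give a fully specified limit.

For a probability vector $w$ on $\A$ let $\varsigma_w^2=w'Vw$ and $\gamma_w^2=1+w'Hw$. Fix a small $\tau_0>0$ and let $\bar s^2$ be $\nu s^2$ divided by the $\tau_0$ quantile of $\chi^2_\nu$. Using a confidence limit for a nuisance parameter in this way follows Berger and Boos (1994). Define
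\[
U=\max_w\ \prod_{a:w_a>0}\Big(\frac{e^{\hat\mu_a}}{w_a}\Big)^{w_a}
\Big\{e^{\bar s^2\gamma_w^2/2}+\varsigma_we^{\bar s^2\gamma_w^2}\,\frac{e^{\gamma_wst}-1}{\gamma_w}\Big\}.
\]

\begin{theorem}\label{t:safe}
Suppose Assumptions \ref{as:LN}, \ref{as:design} hold.

\noindent$(i)$ For $r\ge1$ and $0<\tau<1$ there are constants $K,C$, depending only on $r,\tau,\Gamma$, such that $Q^+=Q_{r+2}(\tau)+\hat\varsigma s^r\{\exp(Ks^2)-1\}$ satisfies
\[
\tau\le\Pb(Y_\A\le Q^+)\le\tau+C\omega^r\qquad\text{for all }\omega>0\text{ and all }\xi .
\]
$(ii)$ If $\tau\ge1/2$, then $\Pb(Y_\A\le U)\ge\tau-\tau_0$ for all $\omega>0$ and all $\xi$. For a given design, $\tau$ and $\tau_0$, we have $U=Q_0(\tau)+\hat\varsigma\,\Oh(s^2)$ as $s\to0$.
\end{theorem}

\section{Empirical illustration}
\label{s:emp}

Kuang and Nielsen (2018) analyze a US casualty triangle with $k=20$, $\nu=171$ and $s^2=28.956/171$. The reserve for the second accident year is a single cell, with $V=2+2/19$. Here an exactly calibrated quantile is available for comparison, namely $\exp(\hat\mu+V^{1/2}st)$. It has the form (\ref{Qr}) with
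\[
q(t)=V^{-1/2}[\exp(V^{1/2}st)-\exp\{s^2(1-H)/2\}].
\]
The Taylor polynomial of degree $r$ in $s$ has the form (\ref{qcirc}). The corrections that cancel the coverage error are unique by Lemma \ref{l:coverage}, so this polynomial gives $Q_r$.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}\hline
$Q_0$&$Q_1$&$Q_2$&$Q_3$&$Q_4$&exact\\\hline
2.43&2.34&3.46&4.04&4.26&4.35\\\hline
\end{tabular}
\caption{The 99.5\% quantile divided by $\tilde Y_\A$, second accident year.}
\label{tab}
\end{table}

Table \ref{tab} shows the results. The first entry agrees with the value reported by Kuang and Nielsen. It is 44\% below the exact quantile, while $Q_4$ is about 2\% below.

\section{Conclusion}
\label{s:conclusion}

The reserve of a log-normal chain-ladder can be forecast with a coverage error of any order in $\omega$, uniformly over triangles. The second order forecast (\ref{second}) uses only quantities that are already at hand when the $\mathsf t$ forecast is computed.

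Some limitations remain. The constants $C_r$ and $K$ are not evaluated, so the theory does not select $r$ for a given data set. Coverage is averaged over upper triangles, as in the earlier theory. Away from log-normality the term $C_r'\delta$ may dominate, and $C_r'$ is not claimed to be free of $k$. Finally, we do not know whether a general sum $Y_\A$ has an exactly calibrated forecast that agrees with $Q_0$ to first order.

\appendix
\section{Appendix: Proofs of Theorems}

\pf{Proof of Theorem \ref{t:design}}
1. \emph{The spectrum.} Row $i$ and column $i$ of $\mathcal I$ each have $d_i=k+1-i$ cells. Let $D=\mathrm{diag}(d_i)$ and $N_{ij}=1_{(i+j\le k+1)}$. Then $(D^{-1}Nf)(i)$ is the average of $f(1),\dots,f(d_i)$. For $f(j)=j^{l-1}$ this is a polynomial in $i$ of degree $l-1$ with leading coefficient $(-1)^{l-1}/l$. Hence $D^{-1}N$ is triangular in the monomial basis, with eigenvalues $(-1)^{l-1}/l$ for $l=1,\dots,k$. This device is standard for Gibbs samplers, see Diaconis, Khare and Saloff-Coste (2008).

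For $a=(i,j)$ let $x_a\in\mathbb R^{2k}$ have $d_i^{-1/2}$ in position $i$, $d_j^{-1/2}$ in position $k+j$, and zeros elsewhere. These vectors parametrise the chain-ladder, and
\[
G=\sum_{a\in\mathcal I}x_ax_a'=\begin{pmatrix}I&D^{-1/2}ND^{-1/2}\\D^{-1/2}ND^{-1/2}&I\end{pmatrix}
\]
has eigenvalues $1\pm1/l$. Its kernel is spanned by the vector with entries $d_i^{1/2}$ followed by $-d_j^{1/2}$, which is orthogonal to every $x_a$. Thus $H_{ab}=x_a'G^+x_b$, with $G^+$ the Moore--Penrose inverse. On the range of $G$ the eigenvalues of $G^+$ lie in $[1/2,2]$. With $x=\sum_ag_ax_a$ we get
\begin{equation}\label{xbounds}
|x_a|^2/2\le H_{aa}\le2|x_a|^2\le4,\qquad |x|^2\le2g'Hg\le2 .
\end{equation}

2. \emph{The constant $\Gamma$.} Let $R$ be $G^+$ minus the projection on the range of $G$. Its non-zero eigenvalues are $-1/(l+1)$ for $1\le l\le k$ and $1/(l-1)$ for $2\le l\le k$, so its Frobenius norm is below 2. The matrix $\bar R$ with entries $|R_{ij}|$ has the same Frobenius norm. As the $x_a$ are non-negative, $|H_{ab}|\le x_a'(I+\bar R)x_b$. Therefore
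\[
\sum_b|V_{ab}|g_b\le g_a+3|x_a||x|\le7,\qquad
\sum_{a,b}|V_{ab}|g_ag_b\le|g|^2+3|x|^2\le7 .
\]
Also $|V_{ab}|\le5$ by (\ref{xbounds}), and $|\A|\le k(k-1)/2\le3\nu$.

3. \emph{The bias.} Let $z\in\mathbb R^{2k}$ consist of two copies of $(d_i^{-1/2})$. Then $|x_a|^2=x_a'z$ and $|z|^2=2\ell_k$, so $\vartheta\le2x'z\le4\ell_k^{1/2}$. Now take $\A=\mathcal J$ and, without loss of generality, $\mu=0$. Row $i$ and column $i$ of $\mathcal J$ each have $k-d_i$ cells. Hence
\[
\sum_aH_{aa}\ge\sum_{d=1}^k\frac{k-d}d=k(\ell_k-1)\ge\frac5{11}k\ell_k,\qquad
\varsigma^2\le\frac{k^2}2+4\sum_{d=1}^k\frac{(k-d)^2}d\le5k^2\ell_k .
\]
This gives $\vartheta\ge\ell_k^{1/2}\sqrt5/11\ge\ell_k^{1/2}/5$.
\done

The remaining proofs use the following notation. Under Assumption \ref{as:LN},
\[
\log Y_a=\mu_a+\omega\varepsilon_a\quad(a\in\A),\qquad\hat\mu=\mu+\omega\eta,\qquad s=\omega S,
\]
where $\varepsilon$, $\eta$ and $\nu S^2$ are independent $\mathsf N(0,I)$, $\mathsf N(0,H)$ and $\chi^2_\nu$. These formulas make sense for every $\mu\in\mathbb R^\A$, and we allow all such $\mu$. Put
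\[
W=\frac{Y_\A-\check Y_\A}{\omega\hat\varsigma},\qquad Z=g'(\varepsilon-\eta),\qquad B=\nu^{1/2}(S^2-1),\qquad L=\log(1/\omega).
\]
Then $Z$ is standard normal and independent of $S$ and of $Z^\perp=(\varepsilon-gZ,\eta+hZ)$, where $h=Hg$. Also $\E\Phi(tS)=\tau$.

The word \emph{bounded}, the symbol $\Oh$ and the constants $c,C$ refer to bounds that depend only on $\Gamma$ and on the orders of the expansions and moments involved. They are uniform in the design, $\mu$, $\omega$ and $t$. For instance, all moments of $B$ are bounded, and so is $\E\exp(S^2/4)$. Unless stated otherwise, $\omega$ is below a small constant. The upper bounds in the theorems are trivial for other $\omega$.

An event is \emph{negligible} if its probability is $\Oh(\omega^N)$ for every $N$. We write $T=\Oh^*(\omega^j)$ if $\{|T|>\omega^{j-c}\}$ is negligible for every fixed $c>0$. By Markov's inequality, it suffices that for each $m$ the norm $\|T\|_m=(\E|T|^m)^{1/m}$ is $\Oh(\omega^j)$ for $\omega$ below a constant depending on $m$.

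A \emph{tame term} is a sum
\begin{equation}\label{tame}
\sum_{a_1,\dots,a_v}c_{a_1\dots a_v}\prod_{i=1}^vg_{a_i}\eta_{a_i}^{l_i}
\qquad\text{with}\qquad
\sup_\mu\sum_{a_1,\dots,a_v}|c_{a_1\dots a_v}|\prod_{i=1}^vg_{a_i}\le C .
\end{equation}
Here $v\ge0$ and the integers $l_i\ge0$ are bounded, and the coefficients depend only on $H$ and $\nu$. A product of two tame terms is a tame term. A \emph{tame function} is a sum of boundedly many tame terms with all $l_i=0$. It is a bounded function of $\mu$.

For a centred normal variable $T$, the Wick powers $T^{[l]}$ are defined by $\exp(\omega T-\omega^2\E T^2/2)=\sum_l\omega^lT^{[l]}/l!$. For $l\ge1$ let
\[
J_l=\frac1{l!}\sum_ag_a(\varepsilon_a^{[l]}-\eta_a^{[l]}),
\]
so that $J_1=Z$. Let $\mathcal P$ consist of sums of boundedly many products, each made of a tame term, a bounded power of $B$ and boundedly many $J_l$ with $l$ bounded. The class $\mathcal P$ is closed under sums and products.

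\begin{lemma}\label{l:wick}
Let $T\in\mathcal P$. Then $T$ has bounded moments. It is a polynomial in $Z$ of bounded degree, whose coefficients are functions of $(S,Z^\perp)$ with bounded moments. Moreover, $\E(T\mid Z,S)$ is a polynomial in $Z,B$ of bounded degree whose coefficients are tame functions.
\end{lemma}

\pf{Proof}
1. Tame terms have bounded moments by Minkowski's inequality. Assumption \ref{as:design}$(i,iii)$ gives $\E J_l^2=(|g|^2+\sum_{a,b}g_ag_bH_{ab}^l)/l!\le\Gamma^l/l!$. A polynomial $P$ of degree $l$ in jointly normal variables satisfies $\|P\|_m\le C_m^l\|P\|_2$, where $C_m$ depends only on $m$ (Janson, 1997, Theorem 5.10). Thus
\begin{equation}\label{Jl}
\|J_l\|_m\le C_m^l(\Gamma^l/l!)^{1/2}\qquad\text{for all }l .
\end{equation}
H\"older's inequality now bounds the moments of $T$.

2. We show that the expectation of a tame term times $v'$ factors $J_l$ is a tame function. Write out these factors with summation indices $b_1,\dots,b_{v'}$. The expectation of a product of Wick powers is a sum, over all pairings of the normal variables in which no pair lies within one Wick power, of the product of the covariances of the pairs (Janson, 1997, Theorem 3.12). We treat $\eta_{a_i}^{l_i}$ as $l_i$ Wick powers of degree one. There are boundedly many pairings. Each gives a sum of the form (\ref{tame}) with $v+v'$ indices and no powers of $\eta$, and we must check the bound in (\ref{tame}).

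A pairing defines a graph on the $v+v'$ indices in which every $b$-vertex is joined to another vertex. An edge between cells $a$ and $b$ contributes at most $|V_{ab}|$ in absolute value. Choose a spanning forest in which each tree either contains exactly one $a$-vertex, or contains none and has at least two vertices. Bound the edges outside the forest by Assumption \ref{as:design}$(i)$. Then sum out $b$-vertices that are leaves, one at a time, using $(ii)$. Continue until each tree is reduced to its $a$-vertex or, if it has none, to a single edge. The single edges are bounded by $(iii)$. What remains is the bounded sum in (\ref{tame}).

3. As $(\varepsilon,\eta)$ is linear in $(Z,Z^\perp)$, we can write $T=\sum_iT_iZ^{[i]}$ with boundedly many terms, where $T_i=\E(TZ^{[i]}\mid S,Z^\perp)/i!$. These coefficients have bounded moments by step 1. Finally $\E(T\mid Z,S)=\sum_iZ^{[i]}\E(TZ^{[i]}\mid S)/i!$, and step 2 applies since $TZ^{[i]}\in\mathcal P$.
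\done

Call $T$ \emph{expandable} if there are $T_0,T_1,\ldots\in\mathcal P$, free of $\omega$, such that $T=\sum_{j=0}^N\omega^jT_j+\Oh^*(\omega^{N+1})$ for every $N$.

\begin{lemma}\label{l:expand}
If $f$ is a tame function, then $f(\hat\mu)$ is expandable with leading term $f(\mu)$. The variable $W$ is expandable with $W_0=Z$ and
\begin{equation}\label{W1}
W_1=J_2-c_2(S^2-1)/2-Z\sum_ag_a(g_a+h_a)\eta_a .
\end{equation}
\end{lemma}

\pf{Proof}
Sums and products of expandable variables are expandable. By Taylor's formula, so is any fixed real power of a positive expandable variable with leading term 1.

In (\ref{tame}), replace $\prod_i\eta_{a_i}^{l_i}$ by $\exp(\omega\sum_i\eta_{a_i})$. The resulting sum is expandable, because its Taylor coefficients are sums of tame terms and its remainders are bounded by Minkowski's inequality. By Assumption \ref{as:design}$(iii)$ this applies to
\[
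\hat\varsigma^2/\varsigma^2=\sum_{a,b}V_{ab}g_ag_be^{\omega(\eta_a+\eta_b)}
=1+2\omega\sum_ag_a(g_a+h_a)\eta_a+\Oh^*(\omega^2).
\]
Hence $\varsigma/\hat\varsigma$ is expandable. The first claim follows as $\hat g_a=g_ae^{\omega\eta_a}\varsigma/\hat\varsigma$.

Let $e_a=(1-H_{aa})/(2\nu^{1/2})$. Substitution gives
\begin{equation}\label{Wsplit}
W=(\varsigma/\hat\varsigma)\exp(\omega^2/2)(W'-W''),
\end{equation}
where
\[
W'=\sum_{l\ge1}\omega^{l-1}J_l,\qquad
W''=\omega B\sum_ae_ag_a\int_0^1\exp(\omega\eta_a-\omega^2H_{aa}/2+\theta\omega^2e_aB)\,d\theta .
\]
The series $W'$ is expandable by (\ref{Jl}). For $W''$, note that $\sum_ag_a\le|\A|^{1/2}\le(\Gamma\nu)^{1/2}$, so $\sum_a|e_a|g_a$ is bounded. The Taylor coefficients of the integral are polynomials in $\eta_a,B$ with bounded coefficients. Its remainder after order $N$ has $m$-norm $\Oh(\omega^{N+1})$ for small $\omega$, uniformly in $a$, since $|e_aB|\le C(S^2+1)$. So $W''$ is expandable by Minkowski's inequality. Collecting the terms of order $\omega$ in (\ref{Wsplit}) gives (\ref{W1}).
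\done

The next two lemmas turn such expansions into expansions of probabilities. The method of conditioning on the leading term is classical, see Rothenberg (1984). We give proofs because uniform remainders are needed.

\begin{lemma}\label{l:poly}
Let $P$ be a real polynomial of degree at most $d$ whose absolute coefficients sum to $\epsilon$. For $N\ge1$ and all $x$,
\[
\Big|\Pb\{Z+P(Z)\le x\}-\Phi(x)-\sum_{l=1}^N\frac{(-1)^l}{l!}(\varphi P^l)^{(l-1)}(x)\Big|\le C_{d,N}\,\epsilon^N .
\]
\end{lemma}

\pf{Proof}
The $l$th term is at most $C\epsilon^l(1+|x|)^C\varphi(x)$ in absolute value, so we may assume that $\epsilon>0$ is small. Let $R=\log(1/\epsilon)$. Note that $\Pb(|Z|>R/2)=\Oh(\epsilon^N)$.

Suppose $|x|>R$. Since $|z+P(z)|\le R$ for $|z|\le R/2$, both the probability and $\Phi(x)$ equal $1_{(x>0)}+\Oh(\epsilon^N)$. The sum is also $\Oh(\epsilon^N)$.

Suppose $|x|\le R$. On the complex disc $|z-x|\le1$ we have $|\varphi|\le1$ and $|P|\le\rho$, where $\rho=\epsilon(R+1)^d<1/2$. By Lagrange's inversion theorem, $z+\theta P(z)=x$ has a unique root $\zeta(\theta)$ in the disc for $|\theta|<1/\rho$, and
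\[
\Phi\{\zeta(\theta)\}-\Phi(x)=\sum_{l\ge1}\frac{(-\theta)^l}{l!}(\varphi P^l)^{(l-1)}(x).
\]
The left side has modulus at most 1, so the $l$th coefficient has modulus at most $\rho^l$ by Cauchy's inequality. At $\theta=1$ the terms with $l>N$ therefore contribute at most $2\rho^{N+1}=\Oh(\epsilon^N)$. The root $\zeta(1)$ is real by uniqueness, and $z+P(z)$ increases on $[-2R,2R]$. Hence the probability is $\Phi\{\zeta(1)\}+\Oh(\epsilon^N)$.
\done

\begin{lemma}\label{l:dist}
Let the variables $x,\Lambda,u$ and the event $F$ be determined by $S$, with $|\Lambda|,|u|\le L$ on $F$. Suppose that $\Delta=\sum_{j=1}^N\omega^j\Delta_j+\Oh^*(\omega^{N+1})$ on $F$, where the $\Delta_j$ are polynomials in $\Lambda,u$ of bounded degree with coefficients in $\mathcal P$. Then
\[
\Pb(Z+\Delta\le x,\,F)=\E\Big[1_F\Big\{\Phi(x)+\sum_{j=1}^N\omega^jD_j\Big\}\Big]+\Oh(\omega^{N+1/2}),
\]
where, with all $j_i\ge1$,
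\begin{equation}\label{Dj}
D_j=\sum_{l=1}^j\frac{(-1)^l}{l!}\sum_{j_1+\dots+j_l=j}
\frac{\partial^{l-1}}{\partial z^{l-1}}\{\varphi(z)\E(\Delta_{j_1}\cdots\Delta_{j_l}\mid Z=z,S)\}\Big|_{z=x}.
\end{equation}
\end{lemma}

\pf{Proof}
On $F$, apart from a negligible event, $\Delta$ lies between the variables $P_\pm=\sum_{j=1}^N\omega^j\Delta_j\pm\omega^{N+3/4}$. Given $(S,Z^\perp)$, these are polynomials in $Z$ of bounded degree. By Lemma \ref{l:wick} their coefficient sums satisfy $\|1_F\epsilon\|_m=\Oh(\omega L^C)$. Apply Lemma \ref{l:poly} conditionally, with $N+1$ in place of $N$, expand the powers of $P_\pm$, and take expectations. For both signs the terms of order $\omega,\dots,\omega^N$ are as stated. All other terms and the remainder are $\Oh(\omega^{N+3/4}L^C)$.
\done

\pf{Proof of Theorem \ref{t:old}}
Apply Lemma \ref{l:dist} with $N=1$, $\Delta=W-Z$, $\Lambda=u=0$ and $F$ the sure event. Uniformly over all functions $x$ of $S$, we get
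\begin{equation}\label{first}
\Pb(W\le x)=\E\Phi(x)+\Oh(\omega).
\end{equation}
The event $Y_\A\le Q_0(\tau)$ is $W\le tS+T$, where
\[
T=\omega^{-1}\exp(s^2/2)\sum_a\hat g_a\{1-\exp(-s^2H_{aa}/2)\}.
\]
The event $s>1/2$ is negligible. Outside it, $\omega S^2\vartheta(\hat\mu)/4\le T\le\omega S^2\vartheta(\hat\mu)$, since $H_{aa}\le4$. Then $0\le T\le4\omega S^2\ell_k^{1/2}$ by Theorem \ref{t:design}, and (\ref{first}) gives the upper bound.

For the lower bound take $t=0$, $\A=\mathcal J$ and $\xi=0$. By Theorem \ref{t:design} the function $\vartheta/\ell_k^{1/2}$ is tame, and it is at least $1/5$ at $\mu$. By Lemma \ref{l:expand} it is at least $1/6$ at $\hat\mu$, outside a negligible event. As $\Pb(S^2\ge1/2)\ge c$ for all $\nu$, (\ref{first}) gives
\[
\err(Q_0)\ge\E\Phi(\omega S^2\ell_k^{1/2}/24)-1/2-C\omega\ge c\min(1,\omega\ell_k^{1/2})-C\omega .
\]
This suffices when $k\ge k_0$ and $\omega\le\omega_0$, for suitable absolute constants. In all other cases it is enough to prove the lower bound $c\min(1,\omega)$. Let $\A$ be a single cell, so that $V\le5$. For every $\omega>0$ the coverage at $t=0$ is exactly $\E\Phi\{\omega S^2/(2V^{1/2})\}$, which is at least $1/2+c\min(1,\omega)$.
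\done

\begin{lemma}\label{l:coverage}
Let $\pi_1,\dots,\pi_{r-1}$ be any polynomials in $u$ of bounded degree whose coefficients are tame functions, and let $Q$ be the resulting forecast (\ref{Qr}). Then, uniformly in $\tau$,
\begin{equation}\label{coverage}
\Pb\{Y_\A\le Q(\tau)\}=\tau+\psi_t\sum_{j=1}^{r-1}\omega^j\{\lambda_j\pi_j(u_t,\mu)+\rho_j(u_t,\mu)\}+\Oh(\omega^r).
\end{equation}
Here $\rho_j$ is a polynomial of the same kind, which is determined by $\pi_1,\dots,\pi_{j-1}$ and does not depend on $r$. The expansion remains true if $\hat\varsigma\,\Oh^*(\omega^{r+2})$ is added to $Q(\tau)$.
\end{lemma}

\pf{Proof}
The event is $W\le q(t)/\omega$. The addition in the last sentence can be absorbed in the remainder $\Oh^*(\omega^{r+1})$ of $W$, so it needs no separate treatment. Write $u=u_t$, $\Lambda=S\kappa_t$ and $x=tS=\Lambda u$. We have $1-u^2/(\nu+1)=\nu/(\nu+t^2)$, and hence
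\begin{equation}\label{psi}
(2\pi)^{1/2}\psi_t=\E\exp(-x^2/2)=\{1-u^2/(\nu+1)\}^{\nu/2}\le\exp(-u^2/4).
\end{equation}
In steps 1--3 we assume $|u|\le L$.

1. \emph{The event $F=\{\Lambda\le L\}$.} Differentiation of (\ref{qcirc}) gives
\[
\frac1s\frac{dq^\circ}{dt}=1+\sum_{j=1}^{r-1}(s\kappa_t)^j
\Big\{\frac{(j+1)u}{\nu+1}\pi_j+\Big(1-\frac{u^2}{\nu+1}\Big)\frac{\partial\pi_j}{\partial u}\Big\}.
\]
Both $\kappa_t$ and $|u_t|$ increase with $|t|$, and tame functions are bounded. So on $F$ this expression is $1+\Oh(\omega L^C)$ everywhere between $0$ and $t$. Thus $q(t)=q^\circ(t)$ on $F$, and the event becomes $Z+\Delta\le x$ with
\[
\Delta=W-Z-\sum_{j=1}^{r-1}\omega^j\Lambda^{j+1}\pi_j(u,\hat\mu).
\]
By Lemma \ref{l:expand} we can apply Lemma \ref{l:dist} with $N=r$. By Lemma \ref{l:wick}, each $D_j$ is $\varphi(x)$ times a polynomial in $\Lambda,u,B$ of bounded degree with tame coefficients. We use the same expression to define $D_j$ outside $F$. For $j<r$, formula (\ref{Dj}) shows that $D_j$ is $\varphi(x)\Lambda^{j+1}\pi_j(u,\mu)$ plus terms determined by $\pi_1,\dots,\pi_{j-1}$.

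2. \emph{The complement of $F$.} We show that $\Pb\{W\le q(t)/\omega,F^c\}-\E\{1_{F^c}\Phi(x)\}$ and $\E(1_{F^c}|D_j|)$ are $\Oh(\omega^N)$ for all $N$. If $|t|\le1$, then $\Lambda\le S$ and $|u|\le1$. So $F^c$ is negligible and $D_j$ has bounded moments.

If $|t|>1$, then $|u|>1$, and $|x|\ge\Lambda>L\ge|u|$ on $F^c$. There $|D_j|\le C\varphi(x)|x|^C(1+|B|)^C$, which settles the second quantity. Further, $\{q(t)-q(0)\}/\omega$ has the sign of $t$ and modulus at least $|x|/2>L/2$. Both $q(0)/\omega$ and $W-Z$ are $\Oh^*(\omega)$, and $|Z|>L/4$ is negligible. Thus on $F^c$, apart from a negligible event, each of $W\le q(t)/\omega$ and $Z\le x$ holds exactly when $t>0$. This settles the first quantity. Since $\E\Phi(x)=\tau$, we arrive at
\begin{equation}\label{EDj}
\Pb\{Y_\A\le Q(\tau)\}=\tau+\sum_{j=1}^r\omega^j\E D_j+\Oh(\omega^{r+1/2}).
\end{equation}

3. \emph{Averaging over $S$.} Let $\tilde\E$ denote expectation after weighting by $\varphi(tS)/\psi_t$. The weighted density of $S$ is proportional to $S^{\nu-1}\exp\{-(\nu+t^2)S^2/2\}$. So under $\tilde\E$ the variable $(\nu+1)\Lambda^2$ is $\chi^2_\nu$, whatever the value of $t$. Also
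\[
S^2=\Lambda^2(\nu+1-u^2)/\nu,\qquad B=\nu^{1/2}(\Lambda^2-1)+\nu^{-1/2}\Lambda^2(1-u^2).
\]
Under $\tilde\E$ the joint moments of $\Lambda$ and $\nu^{1/2}(\Lambda^2-1)$ are bounded and free of $t$. Hence $\E D_j$ is $\psi_t$ times a polynomial in $u$ of bounded degree with tame coefficients. For $j<r$ this polynomial is $\lambda_j\pi_j+\rho_j$ by step 1, since $\tilde\E\Lambda^{j+1}=\lambda_j$. Finally, $\E D_r$ is bounded by (\ref{psi}). Now (\ref{EDj}) gives (\ref{coverage}).

4. \emph{The case $|u|>L$.} Choose $t'$ between $0$ and $t$ with $|u_{t'}|=L$. By (\ref{psi}), the sum in (\ref{coverage}) is $\Oh(\omega^r)$ at both $t$ and $t'$. So is the tail probability $\E\Phi(-|t'|S)\le\exp(-L^2/4)$. By steps 1--3 the coverage at $t'$ is then $1_{(t>0)}+\Oh(\omega^r)$. As $q$ increases, the same holds for the coverage at $t$. It also holds for $\tau$, which proves (\ref{coverage}).
\done

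\pf{Proof of Theorem \ref{t:main}}
Jensen's inequality gives $\lambda_j\ge2^{-(j+1)/2}$. We can therefore define $\pi_j=-\rho_j/\lambda_j$ inductively, and each $\pi_j$ has bounded degree and tame coefficients. With this choice the sum in (\ref{coverage}) vanishes, so $\err(Q_r)=\Oh(\omega^r)$. Applying Lemma \ref{l:coverage} to $\pi_1,\dots,\pi_{j-1},0$ shows that $Q_j$ has coverage $\tau+\omega^j\psi_t\rho_j+\Oh(\omega^{j+1})$. Hence $\pi_j$ is the limit (\ref{recursion}). For the chain-ladder, use Theorem \ref{t:design}.

To find $\pi_1$, note that $\E(\eta_a\mid Z)=-h_aZ$ and $\E(J_2\mid Z)=c_1(Z^2-1)/2$, while $c_1+2\sum_ag_a(g_a+h_a)h_a=c_3$. So (\ref{W1}) gives
\[
\E(W_1\mid Z,S)=\{c_3Z^2-c_1-c_2(S^2-1)\}/2 .
\]
We have $\tilde\E\Lambda^2=\nu/(\nu+1)$ and $\tilde\E(S^2-1)=-u^2/(\nu+1)$. The equation $\E D_1=0$ then yields $\pi_1=\{(c_3+c_2/\nu)u^2-c_1(\nu+1)/\nu\}/2$. Multiplication by $s^2\kappa_t^2$ gives (\ref{second}).
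\done

\pf{Proof of Theorem \ref{t:general}}
1. Fix $r$, the design and $\A$. Consider the set of all $t$ and all non-negative payments on $\mathcal I\cup\A$ for which $Y_\A\le\check Y_\A+\hat\varsigma q(t)$, with the stated convention for zero payments. It does not depend on $\xi$ or $\omega$. As the $\pi_j$ are polynomials in $u_t$ and $g$, the set is defined by a first-order formula involving real constants, order, addition, multiplication and the exponential function. This structure is o-minimal (Wilkie, 1996). In an o-minimal structure the fibres of a definable set have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). So there is an $N$ such that each line parallel to a coordinate axis meets the set in at most $N$ intervals, counting points as intervals.

Replace the distributions of the payments by the log-normal ones, one cell at a time. The probability of any interval changes by at most $2\delta$. By independence, each replacement changes the coverage by at most $2N\delta$. The first claim follows from Theorem \ref{t:main}, with $C_r'=2N(n+|\A|)$.

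2. For the second claim we may assume $\omega\le1$. A non-negative infinitely divisible $Y$ is a sum of $m$ independent copies of a non-negative variable $T$. Since $|T-\E T|^3\le(T-\E T)^3+2(\E T)^3$, we have
\[
m\E|T-\E T|^3\le\E(Y-\E Y)^3+2(\E Y)^3/m^2 .
\]
Apply the Berry--Esseen inequality and let $m\to\infty$. The Kolmogorov distance from $Y$ to the normal distribution with the same mean and variance is then at most $C\,\mathsf{skew}(Y)$. This applies to $Y_a$. It also applies to its log-normal counterpart, which is infinitely divisible (Thorin, 1977) with skewness $\Oh(\omega)$. The two normal distributions have the same mean, and their variance ratio is $1+\Oh(\delta_0+\omega^2)$ by (\ref{delta0}). Their distance is therefore $\Oh(\delta_0+\omega^2)$. Add the three distances.
\done

\pf{Proof of Theorem \ref{t:safe}}
In part $(i)$ constants may also depend on $\tau$. Then $t$, $\kappa_t$ and $1/\psi_t$ are bounded, uniformly in $\nu$.

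1. \emph{Part $(i)$, small $\omega$.} Replace $\pi_{r+1}$ by $\pi_{r+1}+1$ in $Q_{r+2}$. By Lemma \ref{l:coverage} the new forecast has coverage $\tau+\psi_t\lambda_{r+1}\omega^{r+1}+\Oh(\omega^{r+2})$. This is at least $\tau$ for $\omega$ up to some constant $\omega_0$. The replacement raises $q(t)$ by at most $(s\kappa_t)^{r+2}$. So for every $K\ge\kappa_t^{r+2}$ the new forecast is at most $Q^+$, and the lower bound holds for $\omega\le\omega_0$. For fixed $K$ the margin in $Q^+$ is $\hat\varsigma\,\Oh^*(\omega^{r+2})$. The last sentence of Lemma \ref{l:coverage} gives the upper bound if $Q_{r+2}$ is replaced by $Q_r$. Its proof applies equally to $Q_{r+2}$, because the two further corrections affect only $D_r$ and the remainder.

2. \emph{Part $(i)$, $\omega>\omega_0$.} The identity (\ref{Wsplit}) holds for all $\omega$, and
\[
\E(W')^2\le\Gamma\exp(\Gamma\omega^2),\qquad \E(|W''|\mid S)\le C\omega|B|\exp(C\omega^2|B|).
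\]
Assumption \ref{as:design}$(iii)$ and Jensen's inequality give
\[
\Gamma\hat\varsigma^2/\varsigma^2\ge\sum_{a,b}|V_{ab}|g_ag_be^{\omega(\eta_a+\eta_b)}\ge e^{\omega\bar\eta},
\]
where $\bar\eta$ is a fixed weighted average of the $\eta_a+\eta_b$, with variance at most $4\Gamma$. By Markov's inequality there is a constant $C$ such that, with probability at least $\tau$, both $W\le\exp\{C(1+\omega^2)\}$ and $1/C\le S\le C$. Moreover $|q(t)|\le C(s+s^{r+2})$. On this event $\omega W-q(t)\le\exp(C'\omega^2)$ for a constant $C'$, because $\omega>\omega_0$. The margin divided by $\hat\varsigma$ is at least $(\omega_0/C)^r\{\exp(K\omega^2/C^2)-1\}$. For $K$ large enough this exceeds $\exp(C'\omega^2)$ for all $\omega>\omega_0$, so $Y_\A\le Q^+$ on the event.

3. \emph{Part $(ii)$, coverage.} Take the true weights $w_a=e^{\mu_a}/\sum_be^{\mu_b}$. Write $-w'\eta=\theta\varepsilon_0$, where $\theta^2=w'Hw$, $\theta\ge0$ and $(\varepsilon_0,\varepsilon)$ is a standard normal vector independent of $S$. Then
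\[
Y_\A=f\prod_a(e^{\hat\mu_a}/w_a)^{w_a},\qquad f=\sum_af_a,\qquad f_a=w_a\exp\{\omega(\varepsilon_a+\theta\varepsilon_0)\}.
\]
Shift $(\varepsilon_0,\varepsilon)$ by a vector $(y_0,y)$ of length at most $z$, where $z>0$. Then $|y_a+\theta y_0|\le\gamma_wz$. By convexity of the exponential function, $f_a$ increases by at most $f_a|y_a+\theta y_0|(e^{\omega\gamma_wz}-1)/(\gamma_wz)$. By the Cauchy--Schwarz inequality, the value of $f$ after the shift is at most the value before the shift of
\[
f^*=f+\Big(\sum_af_a^2+\theta^2f^2\Big)^{1/2}\frac{e^{\omega\gamma_wz}-1}{\gamma_w}.
\]
This is trivially true for $z=0$ as well. The function $f^*$ is convex, as the square root is the norm of a vector of non-negative convex functions. The median of a convex function of a normal vector is at most its mean (Kwapie\'n, 1994), so $\Pb(f^*\le\E f^*)\ge1/2$. The points within distance $z$ of a set of standard normal probability at least $1/2$ have probability at least $\Phi(z)$ (Borell, 1975). Hence $\Pb(f\le\E f^*)\ge\Phi(z)$. Since $\|f_a\|_2=w_a\exp(\omega^2\gamma_w^2)$,
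\[
\E f^*\le e^{\omega^2\gamma_w^2/2}+\varsigma_we^{\omega^2\gamma_w^2}(e^{\omega\gamma_wz}-1)/\gamma_w .
\]
Condition on $S$ and take $z=tS$, so that $\omega z=st$. Then $f$ is at most the last bound with probability at least $\E\Phi(tS)=\tau$. If in addition $\bar s\ge\omega$, then $Y_\A\le U$. The event $\bar s<\omega$ has probability $\tau_0$.

4. \emph{Part $(ii)$, size.} Let $\hat M=\sum_ae^{\hat\mu_a}$ and $\hat w_a=e^{\hat\mu_a}/\hat M$. The product in $U$ equals $\hat M\exp\{-\sum_aw_a\log(w_a/\hat w_a)\}$, which is at most $\hat M\exp(-|w-\hat w|^2/2)$ by Pinsker's inequality. The other factor is $\exp\{\varsigma_wst+\Oh(s^2)\}$, and $\varsigma_w$ is Lipschitz in $w$. Maximizing over $|w-\hat w|$ for an upper bound, and taking $w=\hat w$ for a lower bound, gives $U=\hat M\{1+\varsigma_{\hat w}st+\Oh(s^2)\}$. The claim follows from $\hat M\varsigma_{\hat w}=\hat\varsigma$ and $\hat M\le|\A|^{1/2}\hat\varsigma$.
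\done

\section{References}
\begin{description}
\setlength\itemsep{-3pt}
\setlength\labelsep{0pt}
\item Barndorff-Nielsen, O.E.\ and Cox, D.R.\ (1996) Prediction and asymptotics. \textit{Bernoulli} 2, 319--340.
\item Beran, R.\ (1990) Calibrating prediction regions. \textit{Journal of the American Statistical Association} 85, 715--723.
\item Berger, R.L.\ and Boos, D.D.\ (1994) P values maximized over a confidence set for the nuisance parameter. \textit{Journal of the American Statistical Association} 89, 1012--1016.
\item Borell, C.\ (1975) The Brunn--Minkowski inequality in Gauss space. \textit{Inventiones Mathematicae} 30, 207--216.
\item Cox, D.R.\ (1975) Prediction intervals and empirical Bayes confidence intervals. In Gani, J.\ (ed.) \textit{Perspectives in Probability and Statistics}, 47--55. London: Academic Press.
\item Diaconis, P., Khare, K.\ and Saloff-Coste, L.\ (2008) Gibbs sampling, exponential families and orthogonal polynomials. \textit{Statistical Science} 23, 151--178.
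\item Doray, L.G.\ (1996) UMVUE of the IBNR reserve in a lognormal linear regression model. \textit{Insurance: Mathematics and Economics} 18, 43--57.
\item Engler, N.\ and Lindskog, F.\ (2024) Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. \textit{ASTIN Bulletin} 54, 310--326.
\item Harnau, J.\ (2018) Log-normal or over-dispersed Poisson? \textit{Risks} 6, 70.
\item Harnau, J.\ and Nielsen, B.\ (2018) Over-dispersed age-period-cohort models. \textit{Journal of the American Statistical Association} 113, 1722--1732.
\item Janson, S.\ (1997) \textit{Gaussian Hilbert Spaces}. Cambridge: Cambridge University Press.
\item Koltchinskii, V.\ and Zhilova, M.\ (2021) Efficient estimation of smooth functionals in Gaussian shift models. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 57, 351--386.
\item Kuang, D.\ and Nielsen, B.\ (2018) Generalized log-normal chain-ladder. arXiv:1806.05939, whose numbering we use. Published in \textit{Scandinavian Actuarial Journal} 2020, 553--576.
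\item Kwapie\'n, S.\ (1994) A remark on the median and the expectation of convex functions of Gaussian vectors. In \textit{Probability in Banach Spaces 9}, 271--272. Boston: Birkh\"auser.
\item Land, C.E.\ (1971) Confidence intervals for linear functions of the normal mean and variance. \textit{Annals of Mathematical Statistics} 42, 1187--1205.
\item Martin, R.\ and Lingham, R.T.\ (2016) Prior-free probabilistic prediction of future observations. \textit{Technometrics} 58, 225--235.
\item Rothenberg, T.J.\ (1984) Approximating the distributions of econometric estimators and test statistics. In \textit{Handbook of Econometrics} 2, 881--935. Amsterdam: North-Holland.
\item Thorin, O.\ (1977) On the infinite divisibility of the lognormal distribution. \textit{Scandinavian Actuarial Journal} 1977, 121--148.
\item Tian, Q., Nordman, D.J.\ and Meeker, W.Q.\ (2022) Methods to compute prediction intervals: a review and new results. \textit{Statistical Science} 37, 580--597.
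\item van den Dries, L.\ (1998) \textit{Tame Topology and O-minimal Structures}. Cambridge: Cambridge University Press.
\item Van Oirbeek, R.\ (2026) What paid triangles identify about reserve uncertainty: information boundaries in loss reserving. arXiv:2610.41087.
\item Verrall, R.J.\ (1991) On the estimation of reserves from loglinear models. \textit{Insurance: Mathematics and Economics} 10, 75--80.
\item Welch, B.L.\ (1947) The generalization of `Student's' problem when several different population variances are involved. \textit{Biometrika} 34, 28--35.
\item Wilkie, A.J.\ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \textit{Journal of the American Mathematical Society} 9, 1051--1094.
\end{description}

\end{document}
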